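# A Short Proof of the One-Third Bound for Network Design with Crossing Supermodular Demands

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the linear programming relaxation of directed network design with an integer-valued crossing supermodular requirement function. Melkonian and Tardos proved that every nonzero basic feasible solution has a variable of value at least $1/4$, and Gabow later raised the bound to $1/3$. We give a short, self-contained proof of the bound $1/3$, and hence of both theorems. After the standard uncrossing step, the proof is a single double count. We form sums of the tight constraints in which each arc appears at most twice in total, while integrality forces at least two appearances in each sum. No induction over subtrees or classification of their shapes is needed.

**Keywords:** Directed network design; Crossing supermodularity; Basic solutions; Iterative rounding; Cross-free families.

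## 1 Introduction

Let $G=(V,E)$ be a directed graph with arc costs $c_e\ge 0$, and let $f:2^V\to\mathbb Z$. Write $\delta(S)$ for the set of arcs leaving $S$. The network design problem asks for a cheapest arc set that contains at least $f(S)$ arcs of $\delta(S)$ for every $S$. Its relaxation is

$$\text{minimize}\ \sum_{e\in E}c_ex_e \tag{1}$$

subject to

$$\begin{aligned} x(\delta(S))&\ge f(S), &&\text{for each } S\subseteq V,\\ 0\le x_e&\le 1, &&\text{for each } e\in E.\end{aligned}$$

Throughout, $f$ is *crossing supermodular*, that is,

$$f(A)+f(B)\le f(A\cap B)+f(A\cup B)\qquad\text{whenever } A\cap B\ne\emptyset \text{ and } A\cup B\neq V. \tag{2}$$

Examples are the strongly connected and the $k$-arc-connected spanning subgraph problems.

For undirected graphs with weakly supermodular requirements, Jain [6] showed that a nonzero basic feasible solution has a variable of value at least $1/2$, and used this to introduce iterative rounding. His counting argument was simplified in [1, 8] and in [2]. Melkonian and Tardos [7, Theorem 2] carried the method over to (1) and obtained the bound $1/4$. Their proof moves arc endpoints up a tree by induction. It uses five different quotas, three special kinds of subtree, and a nested case analysis. Gabow [4] improved the bound to $1/3$. He also showed that the resulting factor $3$ is tight for the simplest form of iterative rounding, for which the factor $2$ had been conjectured.

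This paper gives a short proof of the bound $1/3$. The bound is Gabow's, and our contribution is the proof. Several of its ingredients are borrowed:

- Uncrossing and the tree representation of a cross-free family go back to Edmonds and Giles [3]. We use round and square sets as in [7], where the notation is credited to Frank.
- Subtracting from a constraint the constraints directly below it, and then using integrality, is the device of the fractional token arguments in [1, 8].
- Letting the leaves of a tree pay for its branching nodes is Jain's easy argument for the bound $1/3$ in undirected graphs; see [2, Section 2.1].

The step we add is to merge one round and one square constraint at each branching node. This makes the easy undirected count work for directed graphs. We know of no earlier proof along these lines, although we have not had access to the full text of [4] and so do not compare with it step by step.

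Section 2 contains the whole proof. Section 3 recalls the consequence for iterative rounding, and Section 4 has some closing remarks.

## 2 The Structural Property of the Basic Solutions

**Theorem 1** *Let $f:2^V\to\mathbb Z$ be crossing supermodular. Every nonzero basic feasible solution $x$ of (1) has $x_e\ge 1/3$ for some arc $e$.*

The exclusion of $x=0$ is implicit in [7]. It matters only when $f$ has no positive value, since otherwise $0$ is infeasible.

Suppose that $x$ is a counterexample. Deleting the arcs with $x_e=0$ restricts (1) to a face, so $x$ remains basic. We may therefore assume that

$$0<x_e<1/3\quad\text{for all } e\in E, \qquad m:=|E|\ge1 .$$

Let $\mathcal A(S)\in\{0,1\}^E$ be the incidence vector of $\delta(S)$, and call $S$ *tight* if $\mathcal A(S)\cdot x=f(S)$. Since $x$ is basic and none of the bounds $0\le x_e\le 1$ holds with equality, the vectors of the tight sets span $\mathbb R^E$.

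The proof has three steps.

- We choose a basis of tight vectors whose sets can be arranged in a tree.
- We change the basis so that each arc contributes at most four terms $\pm1$.
- We add the new vectors in groups so that two of these four terms cancel, and count what remains.

Two sets $A$ and $B$ *cross* if $A\cap B$, $A\setminus B$, $B\setminus A$ and $V\setminus(A\cup B)$ are all nonempty. A family is *cross-free* if no two of its members cross. The first lemma is standard, and we prove it for completeness.

**Lemma 1** *There is a cross-free family $Q$ of $m$ tight sets whose vectors $\mathcal A(S)$ form a basis of $\mathbb R^E$.*

**Proof:** Let $A$ and $B$ be crossing tight sets. The vector

$$d=\mathcal A(A)+\mathcal A(B)-\mathcal A(A\cap B)-\mathcal A(A\cup B)$$

is the incidence vector of the arcs between $A\setminus B$ and $B\setminus A$, in either direction. By feasibility and (2),

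$$0\le d\cdot x\le f(A)+f(B)-f(A\cap B)-f(A\cup B)\le 0 .$$

Hence $A\cap B$ and $A\cup B$ are tight, and $d=0$ because $x$ is positive.

The cone generated by the tight vectors is full-dimensional. It therefore contains a point $z$ outside the finitely many proper subspaces spanned by tight vectors. Write $z=\sum_{S\text{ tight}}y_S\,\mathcal A(S)$ with $y\ge0$. The representations of this form with the same total $\sum_S y_S$ form a compact set. Choose among them one that maximizes $\sum_S y_S|S|^2$.

If two crossing sets $A,B$ had positive weight, we could move a small weight $\varepsilon>0$ from $A$ to $A\cap B$ and from $B$ to $A\cup B$. This would preserve $z$ and the total, and raise the objective by $2\varepsilon|A\setminus B||B\setminus A|>0$. So the support of $y$ is cross-free. Its vectors span $\mathbb R^E$ by the choice of $z$, and we select a basis from them. $\square$

We now arrange $Q$ in a tree. Fix $r\in V$. Represent $S\in Q$ by a *round* node with vertex set $S$ if $r\notin S$, and by a *square* node with vertex set $V\setminus S$ if $r\in S$. For the node $X$ representing $S$, put $a_X=\mathcal A(S)$. Thus $a_X$ records the arcs leaving $X$ if $X$ is round, and the arcs entering $X$ if $X$ is square. In both cases $a_X\cdot x$ is an integer.

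These vertex sets are nonempty and avoid $r$. No two of them cross, since complementing a set does not affect crossing. So any two are nested or disjoint. Add a *root* node with vertex set $V$, and regard it as both round and square. Order the nodes by inclusion; if a vertex set occurs in both shapes, place the round copy below the square one. The result is a rooted tree with $m+1$ nodes. We write $Y\le X$ if $X$ is $Y$ or an ancestor of $Y$.

For a node $Y$, let $\rho(Y)$ be the lowest round node $\ge Y$, and let $\sigma(Y)$ be the lowest square node $\ge Y$. For an arc $e$, let $t_e$ and $h_e$ be the lowest nodes containing its tail and its head, and let $w_e$ be their lowest common ancestor. For each non-root node $X$, define $b_X\in\mathbb Z^E$ by

$$b_X(e)=[\rho(t_e)=X]-[\rho(w_e)=X]+[\sigma(w_e)=X]-[\sigma(h_e)=X], \tag{3}$$

where $[P]$ is $1$ if $P$ holds and $0$ otherwise.

**Lemma 2** *The $m$ vectors $b_X$ are linearly independent, and each $b_X\cdot x$ is an integer. If $X$ is a leaf, then $b_X=\pm a_X$.*

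**Proof:** Let $X$ be a round non-root node. For every node $Y$ we have $\rho(Y)\le X$ if and only if $Y\le X$. The last two terms of (3) vanish at round non-root nodes, so

$$\sum_{Y\le X,\ Y\text{ round}}b_Y(e)=[t_e\le X]-[w_e\le X]=a_X(e).$$

The last equality holds because $e$ leaves $X$ exactly when $X$ contains its tail but not both of its ends. In the same way, for a square non-root node $X$,

$$\sum_{Y\le X,\ Y\text{ square}}b_Y(e)=[w_e\le X]-[h_e\le X]=-a_X(e).$$

Thus the $a_X$ arise from the $b_X$ by a triangular integer matrix with diagonal entries $\pm1$. The inverse of such a matrix is again integral, and all three claims follow. $\square$

The two middle terms of (3) depend on $e$ only through the node $w_e$. We can therefore cancel them for all arcs with the same $w_e$ at once, by merging $\rho(w_e)$ with $\sigma(w_e)$. This will be needed only at *branching* nodes, those with at least two children.

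**Proof of Theorem 1:** Let $\ell$ be the number of leaves of the tree. Then there are at most $\ell-1$ branching nodes. Start with each of the $m+1$ nodes in a class of its own. For each branching node $W$, merge the class of $\rho(W)$ with the class of $\sigma(W)$. Finally, discard the class containing the root. The family $\mathcal C$ of remaining classes satisfies

$$|\mathcal C|\ \ge\ (m+1)-(\ell-1)-1\ =\ m-\ell+1. \tag{4}$$

The nodes $\rho(W)$ and $\sigma(W)$ lie at or above $W$, so they are not leaves. Hence each leaf forms a class of $\mathcal C$ by itself.

For $C\in\mathcal C$, put $b_C=\sum_{X\in C}b_X$. By (3),

$$b_C(e)=[\rho(t_e)\in C]-[\rho(w_e)\in C]+[\sigma(w_e)\in C]-[\sigma(h_e)\in C]. \tag{5}$$

We bound $N=\sum_{C\in\mathcal C}\sum_{e\in E}|b_C(e)|$ in two ways.

*Each arc contributes at most 2.* If $w_e$ is branching, the two middle terms of (5) cancel for every $C$. Otherwise $w_e$ equals $t_e$ or $h_e$, so either the first two terms cancel for every $C$ or the last two do. Each of the two remaining terms is nonzero for at most one class. Hence $N\le 2m$.

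*Each class contributes at least 2, and each leaf class at least 4.* By Lemma 2, $b_C$ is a nonzero integer vector and $b_C\cdot x$ is an integer. If $\sum_e|b_C(e)|$ were $1$, then $b_C\cdot x=\pm x_e$ for some arc $e$, which is not an integer. So this sum is at least $2$. If $C=\{X\}$ for a leaf $X$, then $b_C=\pm a_X$. Here $a_X\cdot x$ is a positive integer and every $x_e$ is below $1/3$, so $a_X$ has at least four nonzero entries.

Together with (4), these bounds give

$$2m\ \ge\ N\ \ge\ 2|\mathcal C|+2\ell\ \ge\ 2m+2,$$

a contradiction. $\square$

## 3 The 3-approximation Algorithm via Iterative Rounding

Theorem 1 gives the factor $3$ of [4] by the rounding scheme of [6, 7].

**Algorithm 1** *Iterative rounding. While $f$ has a positive value, repeat:*

1. *Compute an optimal basic solution $x$ of (1), and let $F=\{e: x_e\ge1/3\}$.*
2. *Add $F$ to the output and remove it from $E$.*
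3. *Replace $f(S)$ by $f(S)-|F\cap\delta(S)|$ for every $S$.*

**Theorem 2** *If $f$ is integer-valued and crossing supermodular and (1) is feasible, then Algorithm 1 stops within $|E|$ rounds. Its output meets all requirements and costs at most three times the optimum of (1).*

**Proof:** In each round $x\neq 0$, so $F\ne\emptyset$ by Theorem 1. The function $S\mapsto|F\cap\delta(S)|$ is submodular, so the new requirement function again satisfies (2). Since $x\le1$, the restriction of $x$ to $E\setminus F$ is feasible for the new program. By induction on $|E|$, the later rounds meet the new requirements at cost at most $3\sum_{e\notin F}c_ex_e$. The arcs of $F$ cost at most $3\sum_{e\in F}c_ex_e$. $\square$

Given an oracle for $f$, Step 1 can be carried out in polynomial time by the ellipsoid method and submodular function minimization [5]; see [7, Section 4].

## 4 Concluding remarks

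Supermodularity enters the proof of Theorem 1 only through Lemma 1. The rest uses only that $Q$ is cross-free, that its vectors form a basis, and that $x(\delta(S))$ is an integer for each $S\in Q$.

The assumption $x_e<1/3$ is needed only to give each leaf four arcs. Everywhere else $0<x_e<1$ suffices. The same count therefore shows slightly more: if $E\neq\emptyset$ and a basic feasible solution of (1) has all its values strictly between $0$ and $1$, then some tight set with positive requirement has at most three leaving arcs.
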